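# Frequency Principle and Bodies of Constant Width

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how the Frequency Principle (F-Principle) depends on the region occupied by the data. We consider a tanh network with one hidden layer and bounded initial input weights, trained in the kernel regime on a convex body. We determine the exact exponential time at which each high frequency is fitted at each point. The exponent is a norm of the frequency. It depends on the support of the data but not on their density. On an interval it is given by an arithmetic-geometric mean, and a sine wave is fitted from the endpoints inward behind a sharp front. In any dimension, lower frequencies always finish first if and only if the body has constant width. On a high-dimensional cube, a wave can be fitted completely while a wave of much lower frequency and equal amplitude is almost untouched. The constant-width criterion also holds at every depth, with Gaussian initialization, in the limit of small input weights.

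## 1 Introduction

Xu, Zhang, Luo, Xiao and Ma (2019) observed on many tasks that neural networks fit low frequencies before high ones. They examined this F-Principle in high dimensions by projecting the data on a direction, and by splitting the frequencies at a radius $|\mathbf k|=k_0$. Their explanation is that the Fourier transform of $\tanh(wx+b)$ decays like $\exp(-\pi|k|/2|w|)$. The loss decreases at the rate of the squared gradient, so this suggests that weights of size $\delta$ need a time $\exp(\pi|k|/\delta)$ to fit frequency $k$.

However, this transform is taken over the whole line, whereas training sees a bounded set. On such a set, neurons can cancel one another and produce oscillations much more cheaply than their transforms suggest. A bounded set also looks different in different projections, so the length $|\mathbf k|$ need not decide which frequency is "low". We therefore ask on which data domains the F-Principle holds. For convex domains and tanh networks in the kernel regime, the answer is the following.

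> *Lower frequencies always finish first exactly when the data domain has the same width in every direction.*

For example, the principle holds on a disc and on a Reuleaux triangle, whatever the data density. It fails on a square, even with uniform data, equal amplitudes and isotropic initialization.

Earlier quantitative theories treat spheres or the whole space, or give bounds and sufficient conditions (Section 7). Our contributions are as follows.

1. For every convex body, we find the high-frequency limit of the network output and of the relative error $\Delta_F$ used by Xu et al.
2. On an interval, we compute the exponent in closed form. It is always smaller than $\pi/\delta$, and it grows only like $\log(1/\delta)$ for small weights.
3. We prove the constant-width criterion for every $\delta>0$, and show that the order can be reversed by an arbitrarily large factor.
4. We transfer these results to finitely many neurons and samples, and extend the criterion to deep networks with small input weights.

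## 2 Frequency Principle on a bounded domain

**Data.** Let $\Omega\subset\mathbb R^d$ be compact and convex, with nonempty interior $\Omega^\circ$. The input distribution $\mu$ is supported on $\Omega$ and has a density bounded away from zero on compact subsets of $\Omega^\circ$. Norms and inner products of functions on $\Omega$ are those of $L^2(\mu)$.

**Network.** We take
$$h(x)=\sum_{j=1}^m a_j\sigma(w_j\cdot x+b_j),\qquad \sigma=\tanh .$$
Initially, $(w,b)$ has a positive continuous density $\nu$ on $\{|w|<\delta\}\times\mathbb R$, and $a$ is independent and bounded. For instance, $w$ may be uniform and $b$ Gaussian. The radius $\delta>0$ is arbitrary. Neurons come in independent pairs $(\pm a,w,b)$, so the initial output is zero (Zhang et al., 2020).

All parameters follow gradient flow on half the mean squared error, with learning rate $1/m$. As the numbers of neurons and samples grow, the output for a target $f$ tends to
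$$h_t=P_tf,\qquad P_t=I-e^{-t\Theta}.$$
Here $\Theta$ is the integral operator on $L^2(\mu)$ with kernel
$$\Theta(x,y)=\mathbb E[\Phi(x)\cdot\Phi(y)],\qquad \Phi(x)=\nabla_{(a,w,b)}\,a\sigma(w\cdot x+b).$$
This is the kernel regime of Jacot et al. (2018). Proposition 5 quantifies the limit.

**Order of frequencies.** We consider targets
$$f(x)=\sum_{j=1}^J c_j\sin(k\,\xi_j\cdot x),\qquad k\to\infty, \tag{1}$$
with fixed $c_j\ne0$ and $\xi_j\neq0$, and with $\xi_j\ne\pm\xi_l$ for $j\ne l$. Following Xu et al., we measure the relative error at a frequency by
$$\Delta_F(\mathbf k,t)=\frac{|\hat h_t(\mathbf k)-\hat f(\mathbf k)|}{|\hat f(\mathbf k)|},\qquad \hat g(\mathbf k)=\int g(x)e^{-i\mathbf k\cdot x}\,d\mu(x).$$
The *finishing exponent* of $\xi_j$ is the infimum of those $s_0>0$ such that $\Delta_F(k\xi_j,e^{sk})\to0$ for almost every $s>s_0$.

We say that **the F-Principle holds on $\Omega$** if, for every target (1), $|\xi_j|<|\xi_l|$ implies that $\xi_j$ has a smaller finishing exponent than $\xi_l$.

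## 3 F-Principle at each point through analytic continuation

### 3.1 Examination method: the cost of a slope

Every neuron is holomorphic in the tube
$$\mathcal T=\{z\in\mathbb C^d:|\operatorname{Im}z|<H\},\qquad H=\frac{\pi}{2\delta}.$$
At time $t$, the output has size at most about $\sqrt t$ in this tube, and size about one on the data. We ask how steep such a function can be.

For $x\in\Omega^\circ$, call $g$ *admissible for* $(x,\mathbf k)$ if it is holomorphic in $\mathcal T$ and
$$g(\Omega)\subset[-1,1],\qquad g(x)=0,\qquad \nabla g(x)=\mathbf k .$$
Put $\tau(x,0)=0$, and for $\xi\ne0$ define
$$\tau(x,\xi)=\liminf_{k\to\infty}\frac2k\log\,\inf\Big\{\sup_{\mathcal T}|g| : g\text{ is admissible for }(x,k\xi)\Big\}. \tag{2}$$
This quantity involves only $\Omega$ and $\delta$. The function $\sin(k\xi\cdot(z-x))$ is admissible, so $\tau\le\pi|\xi|/\delta$, the whole-line exponent.

The first theorem says that a wave is fitted near $x$ as soon as the network can afford its slope at $x$. All proofs are in Appendix A.

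**Theorem 1.** *The function $\tau(x,\xi)$ is continuous in $x\in\Omega^\circ$ and is a norm in $\xi$. For every target (1) and all but countably many $s>0$, at time $t=e^{sk}$ we have*
$$\Big\|h_t-\sum_j c_j\mathbf 1_{\{\tau(x,\xi_j)<s\}}\sin(k\xi_j\cdot x)\Big\|\to0,\qquad \Delta_F(k\xi_j,t)\to\mu\{x:\tau(x,\xi_j)>s\}.$$
*In particular, the finishing exponent of $\xi$ is the norm*
$$\|\xi\|_\Omega=\sup_{x\in\Omega^\circ}\tau(x,\xi).$$

### 3.2 The interval

Let $\operatorname{AGM}$ denote the arithmetic-geometric mean, and set
$$\Lambda(W)=\frac{\pi}{\delta\,\operatorname{AGM}\big(1,\coth(\delta W/2)\big)},\qquad W>0.$$
The function $\Lambda$ is continuous and strictly increasing, and tends to $\pi/\delta$ as $W\to\infty$. As $\delta W\to0$, it is asymptotic to $W\log\frac{8}{\delta W}$.

**Theorem 2.** *For $\Omega=[-R,R]$,*
$$\tau(x,\xi)=|\xi|\,\Lambda(2R)\sqrt{1-\frac{\sinh^2\delta x}{\sinh^2\delta R}}.$$

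Thus $\sin kx$ is fitted first near the endpoints. Two fronts then move inward and meet at time $\exp(k\Lambda(2R)+o(k))$. This is so even when most of the data lie near the centre. For uniform data, the whole error curve is explicit:
$$\Delta_F(k,e^{sk})\to\frac1{\delta R}\operatorname{arsinh}\Big(\sinh(\delta R)\sqrt{\big(1-s^2/\Lambda(2R)^2\big)_+}\Big).$$
For $R=1$ and $\delta=0.1$, the finishing exponent is about $7.37$, whereas $\pi/\delta\approx31.4$.

## 4 F-Principle in high dimensions through projection

### 4.1 Examination method: projections and chords

For a unit vector $p$, let
$$W(p)=\max_{x,y\in\Omega}p\cdot(x-y)$$
be the length of the projection of $\Omega$ on $p$. The body has *constant width* if $W$ is constant. Let $\ell(p)$ be the length of the longest chord parallel to $p$.

A wave along $p$ is no harder to fit on $\Omega$ than on the projection, and no easier than on a chord. These two bounds meet in the narrowest and in the widest direction.

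**Theorem 3.** *For every $\delta>0$ and every unit vector $p$,*
$$\Lambda(\ell(p))\le\|p\|_\Omega\le\Lambda(W(p)).$$
*Moreover,*
$$\min_{|p|=1}\|p\|_\Omega=\Lambda(\min W),\qquad \max_{|p|=1}\|p\|_\Omega=\Lambda(\max W).$$
*Consequently, the F-Principle holds on $\Omega$ if and only if $\Omega$ has constant width. For every $\Omega$ and $p$, we also have $\|p\|_\Omega\sim W(p)\log(1/\delta)$ as $\delta\to0$.*

### 4.2 The cube

On $[-1,1]^2$ with $\delta=0.1$, the finishing exponent is about $7.37$ along an axis and $9.44$ along a diagonal. A wave of frequency $1.25k$ along the axis therefore finishes exponentially earlier than a wave of frequency $k$ along the diagonal. Uniform data on a cube have isotropic covariance, so whitening does not remove the effect. In high dimensions the reversal is almost complete.

**Corollary 4.** *For every $L>1$ and $\varepsilon>0$, there are $d,\delta,s$ with the following property. Let $\mu$ be uniform on $[-1,1]^d$, and let*
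$$f(x)=\sin\Big(k\,\frac{x_1+\dots+x_d}{\sqrt d}\Big)+\sin(Lkx_1).$$
*At time $e^{sk}$, as $k\to\infty$, the error $\Delta_F$ tends to $0$ at the frequency of length $Lk$, and to a limit above $1-\varepsilon$ at the frequency of length $k$.*

## 5 F-Principle in finite and deep networks

Let $h_t^{m,n}$ be the output of the network of Section 2 with $m$ neurons, trained on $n$ independent samples with empirical measure $\mu_n$. A standard lazy-training argument (cf. Chizat et al., 2019) gives the following.

**Proposition 5.** *If $\sup_\Omega|f|\le C_0$ and $1\le t\le m$, then*
$$\mathbb E\|h^{m,n}_t-h_t\|_{L^2(\mu+\mu_n)}\le Ct^2(m^{-1/2}+n^{-1/2}),$$
*where $C$ depends on $f$ only through $C_0$.*

Hence the limits in Sections 3 and 4 hold in probability whenever $m,n\ge t^5$. This includes the case where $\Delta_F$ is computed on the training set.

Next, consider a fully connected tanh network of any depth in the kernel regime, with standard Gaussian weights and biases and zero initial output. We multiply the input by $\delta$, so that the effective input weights have size $\delta$. The kernel is then $\Theta_*(\delta x,\delta y)$, where $\Theta_*$ is the usual neural tangent kernel. As in the theorems of Xu et al., we let the weights become small at a fixed frequency.

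**Theorem 6.** *Let $f=\sin(kp\cdot x)$ with $|p|=1$. For $s>0$, put $N=\lfloor sk/2\rfloor$ and $t=\delta^{-2N-1}$. At every depth, the limit*
$$\mathcal E(k)=\lim_{\delta\to0}\|h_t-f\|$$
*exists. If $s>W(p)$, then $\mathcal E(k)\to0$ as $k\to\infty$. If $s<W(p)$, then $\liminf_k\mathcal E(k)>0$.*

In this sense the finishing time is $\delta^{-kW(p)}$ to leading order in the exponent. Again, frequencies finish in order of length exactly on bodies of constant width.

## 6 Discussions

In our setting, frequencies always finish from low to high if they are measured in the norm $\|\cdot\|_\Omega$. For small weights, this norm is asymptotically proportional to the number of oscillations that the wave makes across the data. On a cube, that number is a multiple of the $\ell^1$ norm of the frequency.

This bears on the two examination methods of Xu et al. The projection method compares frequencies on one ray. All norms give the same order on a ray, so it cannot detect the reversal. The filtering method compares different directions. Unless the width is constant, its radial cutoff can put a finished frequency on the high side and an unfinished one on the low side.

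The results also limit what reweighting can do. No fixed change of density within the class of Section 2 alters $\tau$. Shrinking a one-dimensional domain does lower the finishing exponent, since $\Lambda$ is strictly increasing.

Our statements are asymptotic in the frequency and do not cover feature learning. The criterion concerns the order of finishing, while the size of a nonzero limiting error also depends on $\mu$. At fixed $\delta$ we use the boundedness of the input weights. Gaussian weights are covered only in the limit of Theorem 6.

## 7 Related work

The low-frequency bias was also found by Rahaman et al. (2019), who noted that the shape of a data manifold affects it. Luo et al. (2021) bound the contribution of high frequencies for general networks, and Luo et al. (2022) derive the kernel dynamics in Fourier variables on the whole space. Rates on spheres are due to Basri et al. (2019) and Cao et al. (2021). The closest local result is that of Basri et al. (2020), for ReLU networks on a circle. There the time is polynomial and is set by the local density, whereas our exponent ignores the density.

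Wang and Gu (2026) give sufficient spectral conditions for the order of two modes in finite linear models on a box. E et al. (2020) and Zhai (2025) give exceptions to the F-Principle for particular kernels or initial weights. We know of no earlier exact fitting time on a general convex domain, and of no characterization of the domains on which the principle holds.

Several of our tools come from approximation theory. The elliptic integrals behind Theorem 2 appear in Widom's (1964) eigenvalue asymptotics for convolution operators on an interval; see also Gaillac and Gautier (2021). Those asymptotics do not say where a given wave is fitted. Hale and Trefethen (2008) use the corresponding conformal map for quadrature. Belkin (2018) bounds eigenvalues of smooth kernels independently of the data measure.

Problem (2) is an analogue for a tube of the Bernstein problem for polynomials on convex bodies (Sarantopoulos, 1991; Baran, 1992), where comparison with one-dimensional problems is standard. Lemma A.4 is a quantitative ridgelet representation in the spirit of Murata (1996). The first half of the proof of Theorem 6 is a version of the known flat limit of smooth kernels (Barthelmé and Usevich, 2021).

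## Appendix A Proof of theorems

We allow complex-valued functions and write $e_k(z)=e^{ik\xi\cdot z}$. The dot product is bilinear. Constants do not depend on $k$.

For a square-integrable vector function $\beta(a,w,b)$, put $S\beta(x)=\mathbb E[\beta\cdot\Phi(x)]$. Then $\Theta=SS^*$. The spectral theorem gives $0\le P_t\le I$ and
$$\|P_tf\|^2\le\langle P_tf,f\rangle,\qquad \|f-P_tf\|\le\|f-S\beta\|+t^{-1/2}\|\beta\|\quad\text{for all }\beta. \tag{3}$$
Taking $\beta_t=S^*\int_0^te^{-u\Theta}f\,du$, it also gives
$$P_tf=S\beta_t,\qquad\|\beta_t\|\le\sqrt t\,\|f\|. \tag{4}$$
For $\lambda<1$, both $\sigma$ and $\sigma'$ are bounded on $|\operatorname{Im}\zeta|\le\lambda\pi/2$. Hence $S\beta$ is holomorphic in $\mathcal T$, and
$$|S\beta(z)|\le C_\lambda(1+|z|)\|\beta\|\qquad(z\in\lambda\mathcal T). \tag{5}$$

### A.1 Four lemmas

**Lemma A.1.** *We have $0\le\tau(x,\xi)\le\pi|\xi|/\delta$ and $\tau(x,c\xi)=|c|\,\tau(x,\xi)$. The function $\tau$ is continuous in $x$.*

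*Proof.* The upper bound was noted after (2). The lower bound follows from Cauchy's estimate, and homogeneity follows from the definition.

Suppose that the closed ball $B(x,r)$ lies in $\Omega$, and that $|x'-x|=(1-\lambda)r$ with $0<\lambda<1$. Then $x'=\lambda x+(1-\lambda)y$ for some $y\in\Omega$. If $g$ is admissible for $(x',k\xi)$, then $g(\lambda z+(1-\lambda)y)$ is admissible for $(x,\lambda k\xi)$. Thus $\tau(x',\xi)\ge\lambda\tau(x,\xi)$. Exchanging the roles of $x$ and $x'$ proves continuity. ∎

The next lemma extracts a steep admissible function from any nonzero correlation with a wave.

**Lemma A.2.** *Let $s>0$. Along a sequence $k\to\infty$, let $g_k$ be holomorphic in $\mathcal T$, with*
$$|g_k(z)|\le C_\lambda(1+|z|)e^{sk/2}\quad\text{on }\lambda\mathcal T,\text{ for every }\lambda<1.$$
*If $g_ke_{-k}\to F$ weakly in $L^2(\mu)$, then $F=0$ almost everywhere on $\{\tau(\cdot,\xi)>s\}$.*

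*Proof.* Let $x_0\in\Omega^\circ$ be a Lebesgue point of $F$ with $F(x_0)\neq0$. Fix $0<\lambda<1$ and put $\Omega_\lambda=x_0+\lambda(\Omega-x_0)$. Choose a smooth mollifier $\phi$ with support so small that $\Omega_\lambda-\operatorname{supp}\phi\subset\Omega^\circ$ and $u=F*\phi$ is nonzero at $x_0$.

Put $u_k=(g_ke_{-k})*\phi$, which is holomorphic in $\mathcal T$. By the lower bound on the density, $g_ke_{-k}\to F$ weakly in $L^2(dx)$ on compact subsets of $\Omega^\circ$. Therefore $u_k$ and $\nabla u_k$ are uniformly bounded on $\Omega_\lambda$, and $u_k\to u$ uniformly there.

Let $q(z)=c\exp(-A(z-x_0)\cdot(z-x_0))$, where $\lambda<c|u(x_0)|<1$. Take $A>0$ so large that $\max_{\Omega_\lambda}|qu|<1$. Let $G_k$ be $qu_ke_k$ multiplied by the unimodular constant that makes $\gamma_k=G_k(x_0)$ positive. For large $k$ we have $\gamma_k>\lambda$, and $\limsup_k\max_{\Omega_\lambda}|G_k|<1$. Since $u_ke_k=g_k*(\phi e_k)$, we also have $|G_k|\le Ce^{sk/2}$ on $\lambda\mathcal T$.

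The holomorphic function
$$v_k(z)=\frac{G_k(z)-\overline{G_k(\bar z)}}{2i}$$
is real on $\mathbb R^d$ and obeys the same two upper bounds. It satisfies $v_k(x_0)=0$ and $\nabla v_k(x_0)=\gamma_kk\xi+r_k$, with $r_k$ real and bounded. Set
$$\tilde v_k(z)=\frac{\lambda}{\gamma_k}\Big(v_k(z)-k^{-1/2}\sin\big(k^{1/2}r_k\cdot(z-x_0)\big)\Big).$$
The sine term is $o(1)$ on $\mathbb R^d$ and at most $e^{O(\sqrt k)}$ on $\mathcal T$. So for large $k$, the function $\tilde v_k(x_0+\lambda(z-x_0))$ is admissible for $(x_0,\lambda^2k\xi)$ and is bounded by $Ce^{sk/2}$. Hence $\lambda^2\tau(x_0,\xi)\le s$. Let $\lambda\to1$. ∎

Conversely, composing a steep function with Chebyshev polynomials produces a whole wave.

**Lemma A.3.** *Let $\xi\neq0$, and let $\chi$ be smooth with compact support in $\{x\in\Omega^\circ:\tau(x,\xi)<s\}$. For every $\varepsilon>0$, there are $\lambda>1$, $s'\in(0,s)$ and functions $g_k$ holomorphic in $\lambda\mathcal T$ such that, for all large $k$,*
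$$\sup_{\lambda\mathcal T}|g_k|\le e^{s'k/2},\qquad \sup_\Omega|g_k-\chi e_k|\le\varepsilon .$$

*Proof.* Choose $0<s_1<s_0<s'<s$ with $\tau(\cdot,\xi)<s_1$ on $\operatorname{supp}\chi$. Choose $\lambda\in(1,2)$ with $\lambda^2s_1<s_0$, and $\eta>0$ with $s_0+4\eta H<s'$. Let $\varepsilon'>0$.

*Local phases.* Fix $x_0\in\operatorname{supp}\chi$. For arbitrarily large $k'$, there is $\tilde g$ admissible for $(x_0,k'\xi)$ and bounded by $e^{s_1k'/2}$. Put
$$g(z)=\lambda^{-1}\tilde g\big(x_0+(z-x_0)/\lambda\big),\qquad \kappa=k'/\lambda^2.$$
For a large fixed $k'$,
$$\max_\Omega|g|<1,\qquad g(x_0)=0,\qquad\nabla g(x_0)=\kappa\xi,\qquad 1+2\sup_{\lambda\mathcal T}|g|\le e^{s_0\kappa/2}.$$
The function $\vartheta=\arccos g$ is smooth on $\Omega$. On a small ball $B\subset\Omega^\circ$ around $x_0$, it satisfies $|\xi+\nabla\vartheta/\kappa|\le\varepsilon'\eta$.

Cover $\operatorname{supp}\chi$ by finitely many such balls. A nonnegative smooth partition of unity gives $\chi=\sum\chi_j$ with $\sum|\chi_j|=|\chi|$. We treat one piece $\chi_j$, with its $B,g,\kappa,\vartheta$.

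Put $N=\lceil k/\kappa\rceil$ and $\psi=k\xi\cdot x+N\vartheta$ on $B$. For large $k$, $\psi$ is $2\varepsilon'\eta k$-Lipschitz on $B$. Extend it to $\mathbb R^d$ with the same constant. In terms of the Chebyshev polynomials $T_N$ and $U_{N-1}$,
$$\chi_je_k=\chi_je^{i\psi}\,T_N(g)-i\,\chi_j\sin\vartheta\,e^{i\psi}\,U_{N-1}(g)\quad\text{on }\Omega. \tag{6}$$

*Smoothing the amplitudes.* Fix a Schwartz function $\varphi$ with integral one and Fourier transform supported in the unit ball. For $\alpha=\chi_j$ or $\alpha=\chi_j\sin\vartheta$, put
$$Q_\alpha(z)=(\eta k)^d\int\varphi(\eta k(z-y))\,\alpha(y)e^{i\psi(y)}\,dy .$$
This function is entire and bounded by $Ck^de^{\eta k|\operatorname{Im}z|}$. With $C_\varphi=\int|y||\varphi(y)|\,dy$, the Lipschitz bounds on $\alpha$ and $\psi$ give
$$|Q_\alpha-\alpha e^{i\psi}|\le2C_\varphi\varepsilon'|\alpha|+O(1/k)\quad\text{on }\mathbb R^d.$$

Replace both amplitudes $\alpha e^{i\psi}$ in (6) by $Q_\alpha$, and sum over $j$ to define $g_k$. On $\Omega$ we have $|T_N(g)|\le1$ and $|\sin\vartheta\,U_{N-1}(g)|\le1$, and $\sin\vartheta$ is bounded away from zero. Therefore
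$$|g_k-\chi e_k|\le4C_\varphi\varepsilon'|\chi|+O(1/k)\quad\text{on }\Omega.$$
This is at most $\varepsilon$ if $\varepsilon'$ is small and $k$ is large.

Finally, the three-term recurrence bounds $|T_N(\zeta)|$ and $|U_{N-1}(\zeta)|$ by $(1+2|\zeta|)^N$. Hence $|g_k|\le Ck^de^{(s_0+4\eta H)k/2}\le e^{s'k/2}$ on $\lambda\mathcal T$ for large $k$. ∎

The last lemma shows that the network realizes these functions with no loss in the exponent.

**Lemma A.4.** *Let $\lambda>1$ and $0<s'<s''$. Suppose that the functions $g_k$ are holomorphic and bounded by $e^{s'k/2}$ in $\lambda\mathcal T$, and are uniformly bounded on $\Omega$. Then there are $\beta_k$ with*
$$\|\beta_k\|\le Ce^{s''k/2},\qquad\sup_\Omega|S\beta_k-g_k|\to0.$$

*Proof.* Add dummy variables so that the dimension $D\ge3$ is odd, and identify $\Omega$ with $\Omega\times\{0\}$. Fix $r>\max_\Omega|x|$, and put
$$G(z)=g_k(z)\Big(\frac{\eta k}{\pi}\Big)^{D/2}\int_{|y|\le r}e^{-\eta k(z-y)\cdot(z-y)}\,dy .$$
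Then $G-g_k\to0$ uniformly on $\Omega$. For a small fixed $\eta>0$,
$$|G(z)|\le Ce^{s''k/2}\exp\big(-\eta k(|\operatorname{Re}z|-r)_+^2\big)\qquad(|\operatorname{Im}z|<\lambda H).$$

For a Schwartz function in odd dimension, Radon's inversion formula (Helgason, 1999, Chapter I) states that
$$G(x)=c_D\int_{S^{D-1}}V_p(p\cdot x)\,dp,\qquad V_p(c)=\partial_c^{D-1}\int_{p^\perp}G(cp+v)\,dv,$$
where $c_D$ depends only on $D$. Fix $1<\lambda'<\lambda$. The function $V_p$ is holomorphic for $|\operatorname{Im}c|<\lambda H$. The bound on $G$ and Cauchy's estimate give
$$|V_p(c)|\le Ce^{s''k/2}\exp\big(-\tfrac12\eta k(|\operatorname{Re}c|-r-1)_+^2\big)\qquad(|\operatorname{Im}c|\le\lambda'H). \tag{7}$$

Let $\delta/\lambda'<\varrho<\delta$ and $y=\pi/(2\varrho)$, so that $y<\lambda'H$. For real $u$, the only pole of $c\mapsto\varrho\coth(\varrho(c-u))$ in $|\operatorname{Im}c|\le y$ is at $u$, with residue one. Since $\coth(\zeta\pm i\pi/2)=\tanh\zeta$, the residue theorem gives
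$$V_p(u)=\frac{\varrho}{2\pi i}\int_{\mathbb R}\big[V_p(c+iy)-V_p(c-iy)\big]\tanh(\varrho(u-c))\,dc .$$
Restrict this integral to $|c|\le M$, where $M>r+1$ and $\eta(M-r-1)^2>s''$. By (7), the error tends to zero uniformly.

Insert the result in the inversion formula, and average $\varrho$ over a compact subinterval of $(\delta/\lambda',\delta)$. With $w=\varrho p$ and $b=-\varrho c$, we obtain
$$G(x)=\int\alpha_k(w,b)\tanh(w\cdot x+b)\,dw\,db+o(1).$$
Here $|\alpha_k|\le Ce^{s''k/2}$, and $\alpha_k$ is supported in a fixed compact subset of $\{|w|<\delta\}\times\mathbb R$. For $x\in\Omega$, we integrate out the dummy coordinates of $w$, which preserves both properties. The density $\nu$ is bounded below on the resulting support, so we may take $\beta_k=(\alpha_k/\nu,0,0)$. ∎

### A.2 Proof of Theorem 1

Fix $\xi\ne0$. For all but countably many $s>0$, the set $\{\tau(\cdot,\xi)=s\}$ is null. Fix such an $s$ and put $t=e^{sk}$. Let $A_-$ and $A_+$ be the indicators of $\{\tau<s\}$ and $\{\tau>s\}$.

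*The unfitted part.* Put $g_k=P_t(A_+e_k)$. These functions are bounded in $L^2(\mu)$, and by (4) and (5) they satisfy the growth condition of Lemma A.2. Every weak limit of $g_ke_{-k}$ is therefore orthogonal to $A_+$. By (3),
$$\|g_k\|^2\le\langle g_ke_{-k},A_+\rangle\to0 .$$

*The fitted part.* The set $\{\tau<s\}$ is open, so there is a smooth $\chi$, compactly supported in it, with $\|A_--\chi\|\le\varepsilon$. Apply Lemma A.3, and then Lemma A.4 with $s'<s''<s$. By (3),
$$\|(I-P_t)(A_-e_k)\|\le2\varepsilon+o(1)+Ce^{(s''-s)k/2}.$$

Since $\varepsilon$ is arbitrary, $\|P_te_k-A_-e_k\|\to0$. Applying this to each $\pm\xi_j$ gives the first limit in the theorem. The Riemann–Lebesgue lemma then gives
$$\hat f(k\xi_j)\to\frac{c_j}{2i},\qquad(\hat f-\hat h_t)(k\xi_j)\to\frac{c_j}{2i}\,\mu\{\tau(\cdot,\xi_j)>s\},$$
which is the second limit. The set $\{\tau(\cdot,\xi_j)>s\}$ is open, so it has positive measure exactly when $s<\|\xi_j\|_\Omega$. This identifies the finishing exponent.

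*The norm property.* Let $\xi_1,\xi_2\neq0$ and $s_i>\tau(x_0,\xi_i)$. Apply Lemma A.3 to each pair $(\xi_i,s_i)$, with $\varepsilon=1/4$ and a cutoff equal to one near $x_0$. The product of the two approximants is bounded by $e^{(s_1+s_2)k/2}$ in $\mathcal T$. After multiplication by $e^{-ik(\xi_1+\xi_2)\cdot x}$, it is uniformly bounded on $\Omega$ and lies within $9/16$ of $1$ near $x_0$. Its weak limits are therefore nonzero near $x_0$. Lemmas A.2 and A.1 give $\tau(x_0,\xi_1+\xi_2)\le s_1+s_2$.

Positivity follows from (9) below, whose proof does not use Theorem 1. ∎

### A.3 Proof of Theorem 2

We may take $\xi=1$. Put $\kappa=\tanh\delta R$. Let $K$ and $K'$ be the complete elliptic integrals of the first kind with moduli $\kappa$ and $\sqrt{1-\kappa^2}$.

The function $\tanh\delta z$ maps the strip $0<\operatorname{Im}z<H$ conformally onto the upper half-plane. Hence the Schwarz–Christoffel map
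$$\Psi(z)=\int_0^{\tanh(\delta z)/\kappa}\frac{dv}{\sqrt{(1-v^2)(1-\kappa^2v^2)}}$$
takes this strip onto the rectangle $(-K,K)+i(0,K')$. The segment $[-R,R]$ goes to the bottom side, the two remaining real rays go to the vertical sides, and the line $\operatorname{Im}z=H$ goes to the top side.

For $|x|<R$, differentiation and Gauss's formula $K'=\pi/(2\operatorname{AGM}(1,\kappa))$ give
$$\frac{2K'}{\Psi'(x)}=\frac{2K'}{\delta}\sqrt{\frac{\kappa^2-\tanh^2\delta x}{1-\tanh^2\delta x}}=\Lambda(2R)\sqrt{1-\frac{\sinh^2\delta x}{\sinh^2\delta R}} .$$
It remains to show that $\tau(x,1)=2K'/\Psi'(x)$.

*Upper bound.* For odd $N$, the function $g_N=\sin\frac{N\pi\Psi}{2K}$ is real on the whole real axis. By reflection it is holomorphic in $\mathcal T$. It is bounded by $1$ on $[-R,R]$ and by $\exp\frac{N\pi K'}{2K}$ on $\mathcal T$.

Suppose that $\Psi(x)/(2K)$ is rational with odd denominator. Then for infinitely many odd $N$ we have $g_N(x)=0$ and $|g_N'(x)|=N\pi\Psi'(x)/(2K)$. Thus $\tau(x,1)\le2K'/\Psi'(x)$. Such points are dense, and $\tau$ is continuous by Lemma A.1.

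*Lower bound.* Extend $\omega=\operatorname{Im}\Psi/K'$ to $\mathcal T$ by $\omega(\bar z)=\omega(z)$. By reflection, $\omega$ is harmonic off $[-R,R]$. It is bounded, equals $0$ on this segment, and equals $1$ on the two boundary lines.

Let $s>\tau(x,1)$. Along a sequence $k\to\infty$, there are $g_k$ admissible for $(x,k)$ and bounded by $e^{sk/2}$. The Phragmén–Lindelöf principle gives $|g_k|\le e^{sk\omega/2}$. Also,
$$k\,\omega(x+\zeta/k)\to\Psi'(x)|\operatorname{Im}\zeta|/K'$$
locally uniformly in $\zeta$. By Montel's theorem, a subsequence of $g_k(x+\zeta/k)$ converges to an entire function $G$ with
$$G'(0)=1,\qquad|G(\zeta)|\le e^{\gamma|\operatorname{Im}\zeta|},\qquad\gamma=\frac{s\Psi'(x)}{2K'}.$$
Bernstein's inequality for functions of exponential type gives $|G'(0)|\le\gamma$. Hence $s\ge2K'/\Psi'(x)$. ∎

### A.4 Proofs of Theorem 3 and Corollary 4

If $g$ is admissible on the interval $p\cdot\Omega$ for $(p\cdot x,k)$, then $g(p\cdot z)$ is admissible on $\Omega$ for $(x,kp)$. Definition (2) is invariant under real translations, so Theorem 2 gives
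$$\tau(x,p)\le\Lambda(W(p)). \tag{8}$$

Now let $x\in\Omega^\circ$ and $x\pm v\in\Omega$, with $v\ne0$. If $g$ is admissible on $\Omega$ for $(x,k\xi)$, then $g(x+\zeta v/|v|)$ is admissible on $[-|v|,|v|]$ for $(0,k\xi\cdot v/|v|)$. So Theorem 2 gives
$$\tau(x,\xi)\ge\frac{|\xi\cdot v|}{|v|}\Lambda(2|v|). \tag{9}$$
Every chord is a limit of interior segments. Therefore
$$\|p\|_\Omega\ge\frac{|p\cdot(y-y')|}{|y-y'|}\Lambda(|y-y'|)\qquad(y\ne y'\in\Omega). \tag{10}$$
Inequalities (8) and (10) prove the first claim of Theorem 3.

The convex body $\Omega-\Omega$ has support function $W$, so it contains the centred ball of radius $\min W$. Thus $\ell(p)\ge\min W$ for every $p$. Together with (8) in a narrowest direction, this gives the minimum. The number $\max W$ is the diameter of $\Omega$, and $\ell(p)=\max W$ in the direction of a diameter. This gives the maximum.

By Theorem 1 and homogeneity, the F-Principle holds exactly when $\|\cdot\|_\Omega$ is constant on the unit sphere. Since $\Lambda$ is strictly increasing, this means $\min W=\max W$.

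For the last claim, choose $y,y'$ in (10) with $p\cdot(y-y')=W(p)$. The bounds (8) and (10) are then both asymptotic to $W(p)\log(1/\delta)$. This proves Theorem 3.

For Corollary 4, choose $\delta$ so small that $L\Lambda(2)<0.5\,\pi/\delta$. By (8), the vector $(L,0,\dots,0)$ has finishing exponent below $0.5\,\pi/\delta$ in every dimension.

For $p=(1,\dots,1)/\sqrt d$, apply (9) with $v_i=1-|x_i|$. Under $\mu$, these numbers are independent and uniform on $[0,1]$. As $d\to\infty$, we have $p\cdot v/|v|\to\sqrt3/2$ and $\Lambda(2|v|)\to\pi/\delta$ in probability. Thus, for large $d$,
$$\mu\{\tau(\cdot,p)>0.8\,\pi/\delta\}>1-\varepsilon .$$
Apply Theorem 1 with a nonexceptional $s$ between $0.5\,\pi/\delta$ and $0.8\,\pi/\delta$. ∎

### A.5 Proof of Proposition 5

Let $\theta$ collect the parameters, and let $L_n$ be the empirical loss. Since $\dot L_n=-m|\dot\theta|^2$, we have $|\theta_t-\theta_0|^2\le tL_n(0)/m\le Ct/m$. For $t\le m$, all $a_j$ therefore stay bounded. The kernel $\Theta^m_t(x,y)=\frac1m\sum_j\Phi_j(x)\cdot\Phi_j(y)$ is then bounded on $\Omega^2$, and
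$$|\Theta^m_t-\Theta^m_0|\le Cm^{-1/2}|\theta_t-\theta_0|\le Cm^{-1/2}.$$

The residual $r_t=h_t-f$ is deterministic, and $\|r_t\|\le C_0$. Put
$$Z_t(x)=\int\Theta_t^m(x,\cdot)\,r_t\,d\mu_n-\int\Theta(x,\cdot)\,r_t\,d\mu .$$
Replace $\Theta^m_t$ by $\Theta^m_0$, then $\Theta^m_0$ by $\Theta$, and then $\mu_n$ by $\mu$. The first step was bounded above. The other two are variance estimates for averages of independent terms. When $x$ is a sample point, its own term in the last average contributes $O(1/n)$ in root mean square. Hence
$$\mathbb E\|Z_t\|_{L^2(\mu+\mu_n)}\le C(m^{-1/2}+n^{-1/2}).$$

The difference $D_t=h_t^{m,n}-h_t$ satisfies $D_0=0$ and
$$\dot D_t(x)=-\int\Theta_t^m(x,\cdot)D_t\,d\mu_n-Z_t(x).$$
The kernel is positive semidefinite and bounded, so
$$\|D_t\|_{L^2(\mu_n)}\le\int_0^t\|Z_u\|_{L^2(\mu_n)}\,du,\qquad\|D_t\|\le\int_0^t\big(C\|D_u\|_{L^2(\mu_n)}+\|Z_u\|\big)\,du .$$
Taking expectations proves the claim. ∎

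### A.6 Proof of Theorem 6

*The kernel.* The recursion of Jacot et al. (2018) is $\Theta^{1}=\Sigma^1=1+x\cdot y$ and $\Theta^{l+1}=\Theta^l\dot\Sigma^{l+1}+\Sigma^{l+1}$, where
$$\Sigma^{l+1}(x,y)=1+\mathbb E[\sigma(Y_x)\sigma(Y_y)],\qquad\dot\Sigma^{l+1}(x,y)=\mathbb E[\sigma'(Y_x)\sigma'(Y_y)],$$
and $Y$ is a centred Gaussian field with covariance $\Sigma^l$. A Gaussian field with smooth covariance is a smooth map into each $L^q$, $q<\infty$, and all derivatives of $\sigma$ are bounded. By induction, all these kernels are smooth. So the norm of the reproducing kernel Hilbert space $\mathcal H$ of $\Theta_*$ controls every derivative on the unit ball.

Unrolling the recursion gives $\Theta_*=\dot\Sigma^2\,\Gamma+\Gamma'$, where $\Gamma$ and $\Gamma'$ are smooth positive semidefinite kernels and $\Gamma(0,0)>0$. Hence $\mathcal H$ contains every function
$$\Gamma(x,0)\,\mathbb E[\beta(w,b)\sigma'(w\cdot x+b)],$$
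with $(w,b)$ standard Gaussian and $\beta$ square-integrable.

The second factor can have any prescribed Taylor polynomial of degree $N$ at $0$. Otherwise, a nontrivial relation $\sum_{|\alpha|\le N} c_\alpha w^\alpha\sigma^{(|\alpha|+1)}(b)\equiv0$ would hold. This is impossible, since no derivative of $\tanh$ vanishes identically. As $\Gamma(0,0)>0$, elements of $\mathcal H$ also have arbitrary Taylor polynomials of degree $N$.

*The limit $\delta\to0$.* Formulas (3) and (4) apply with $S:\mathcal H\to L^2(\mu)$ given by $Sg=g(\delta\,\cdot)$. Let $\mathcal P_N$ be the space of polynomials of degree at most $N$. If $u\perp\mathcal P_N$, Taylor's formula and (4) give
$$\|P_tu\|^2\le\langle P_tu,u\rangle\le C_N\delta^{N+1}\sqrt t\,\|u\|^2\to0 .$$
If $|\alpha|\le N$, choose $g\in\mathcal H$ with $g(x)=x^\alpha+O(|x|^{|\alpha|+1})$. Using $\delta^{-|\alpha|}g$ in (3) gives $P_tx^\alpha\to x^\alpha$. Thus $P_t$ tends strongly to the orthogonal projection on $\mathcal P_N$, and $\mathcal E(k)=\operatorname{dist}(f,\mathcal P_N)$.

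*The case $s>W(p)$.* Write $p\cdot x=c+Ru$, with $R=W(p)/2$ and $|u|\le1$. For every $y>0$, the $n$th Chebyshev coefficient of $e^{ikRu}$ has modulus at most $2e^{kR\sinh y-ny}$. Choose $y$ with $R\sinh y<sy/2$. The sum over $n>N$ then tends to zero, so $\mathcal E(k)\to0$.

*The case $s<W(p)$.* Suppose that $\|Q_k-f\|\to0$ along a sequence, with $Q_k\in\mathcal P_N$. With $\xi=p$, we then have $2iQ_ke_{-k}\to1$ weakly. Choose a segment $[x-v,x+v]\subset\Omega^\circ$ with $2p\cdot v>s$, and a mollifier $\phi$ of small support.

As in Lemma A.2, $u_k=(2iQ_ke_{-k})*\phi$ tends to $1$ uniformly on the segment and has bounded gradient there. The product $e_ku_k=2iQ_k*(\phi e_k)$ lies in $\mathcal P_N$. Bernstein's inequality states that $|Q'(0)|\le N\max_{[-1,1]}|Q|$ for every polynomial $Q$ of degree at most $N$. Applied to $\zeta\mapsto(e_ku_k)(x+\zeta v)$, it gives
$$k\,p\cdot v\,(1+o(1))\le sk/2 .$$
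This contradicts the choice of $v$. ∎
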